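# Nearly √d Rounds Are Necessary for Linear Optimization over Products of Constant-Dimensional Black Boxes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the problem

$$\min_{\substack{x\in K_1\times\cdots\times K_m\\ \mathbf A^\top x=b}} c^\top x$$

with $d$ equality constraints, where some of the convex blocks $K_i$ are *hidden* behind oracles for self-concordant barriers. Interior-point methods consult these oracles in polynomially many successive rounds. We ask whether this is still necessary when computation is free and every block has constant dimension.

We show that it is, and we determine the exponent. For all constants $\delta>0$ and $C\ge1$, a randomized algorithm making $d^C$ queries per round needs $d^{1/2-\delta}$ rounds to estimate the optimal value within $1/4$. The hard instances have at most $d$ hidden blocks, each of dimension $O(C/\delta)$ and barrier parameter $27$, together with polynomially many explicit intervals. So for blocks with constant barrier parameter, no method can improve polynomially on the Lee–Sidford iteration count $\sqrt d$.

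We also give a deterministic interior-point method that nearly attains this bound. Started from the analytic centers, it solves the same instances in $O(\sqrt d\log d)$ rounds while querying *each* hidden block only $O(\log d)$ times. The lower bound rests on a recursive, error-tolerant encoding of pointer chasing. The upper bound uses weights that respond to the movement of each block.

## 1 Introduction

Empirical risk minimization (ERM) with low-dimensional losses is dual to linear optimization over a product domain,

$$\mathrm{OPT}=\min_{x\in K,\ \mathbf A^\top x=b}c^\top x,\qquad K=K_1\times\cdots\times K_m, \tag{1}$$

where $\mathbf A\in\mathbb R^{n\times d}$ and each $K_i\subseteq\mathbb R^{n_i}$ is a convex body with $n_i=O(1)$. In the model of [LSZ19, LPT+25], the data $\mathbf A,b,c$ are explicit, and $K_i$ is accessed through a barrier $\phi_i$ with constant parameter.

Classical interior-point methods (IPMs) solve (1) in $\widetilde O(\sqrt m)$ iterations [Ren88, NN94]. For tall linear programs, Lee and Sidford [LS14] lowered this to $\widetilde O(\sqrt d)$. Zhang and Wright [ZW26] recently obtained the same count for black-box blocks with barrier parameter $1$.

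The analysis of [ZW26] contains a curious contrast. The method runs for $\widetilde O(\sqrt d)$ iterations, yet it refreshes the average block only polylogarithmically many times. The blocks have little to say, but they say it over a long conversation. This could be an artifact of Newton's method. A constant-dimensional body can be learned to any fixed accuracy in one round, and to accuracy $d^{-\Omega(1)}$ with $d$ parallel queries. One might hope to learn all blocks at once, solve the resulting explicit program, and repeat a few times. We therefore ask:

*With unlimited computation, how many rounds of queries to constant-dimensional blocks are needed? And must any single block take part in many of them?*

### 1.1 Our Results

The square root turns out to be a property of the problem. Call a block *explicit* if the algorithm knows it, and *hidden* otherwise.

**Theorem 1** (Main result, informal)**.** *Fix $\delta\in(0,1/2)$ and an integer $C\ge1$. For all large $d$ there are instances of (1) with at most $d$ constraints, $d^{O(C)}$ explicit intervals, and at most $d$ hidden blocks, each of dimension $O(C/\delta)$ with a $27$-self-concordant barrier. On these instances, every randomized algorithm making $d^C$ queries per round needs $d^{1/2-\delta}$ rounds to estimate $\mathrm{OPT}$ within $1/4$ with probability $2/3$.*

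The algorithm may query the barriers, their Fenchel conjugates, and linear optimization oracles. The entries of the data, the radii of the blocks, and the entries of an optimal multiplier are all $O(1)$, so the hardness does not come from extreme precision. The bound also holds for ERM with subgradient oracles (Corollary 9).

Our second result answers the second question in the negative.

**Theorem 2** (informal)**.** *Let the hidden blocks have $\nu_i$-self-concordant barriers with known analytic centers, and let $V=\sum_i\nu_i$. Let $G$ be a known finite convex function whose values on the product of the hidden blocks vary by at most $\Omega$. A deterministic IPM minimizes $G$ over that product to accuracy $\varepsilon\le\Omega/2$ in $O(\sqrt V\log(V\Omega/\varepsilon))$ rounds, and it queries block $i$ only $O(\sqrt{\nu_i}\log(V\Omega/\varepsilon))$ times.*

The number of rounds is the classical one for the whole product. Apart from the factor $V$ inside the logarithm, each block receives the classical number of queries for that block alone.

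A penalty turns (1) into this form, with the explicit blocks absorbed into $G$. For $M$ hidden blocks of dimension $k$ and constant barrier parameter, at inverse-polynomial accuracy and with $M^C$ queries per round, the round complexity therefore lies between $M^{1/2-O(C/k)}$ and $O(\sqrt M\log M)$.

Three restrictions should be noted.

- Our hard barriers have parameter $27$. Theorem 1 covers the model of [LSZ19, LPT+25], but not the special case of parameter $1$ assumed in [ZW26].
- The hard instances are tall, so the bound is in terms of $d$ or $M$ and not of $n$.
- Theorem 2 depends on the number of hidden blocks. It does not give $\widetilde O(\sqrt d)$ rounds when $M\gg d$.

### 1.2 Related Work

**Lower bounds for interior-point methods.** The bounds of [TY96, DNT08, AGV22] concern explicit linear programs and constrain the trajectory of the method. Theorem 1 places no restriction on the method, but it needs hidden blocks and says nothing about explicit linear programs.

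**Parallel convex optimization.** With polynomially many queries per round, minimizing a convex function on $\mathbb R^d$ needs $\widetilde\Omega(d^{1/3})$ rounds by [Nem94] and $\widetilde\Omega(\sqrt d)$ rounds by [BJL+19]. These arguments hide random directions inside a black box of dimension $d$. The finite-sum bounds of [WS16] also use high-dimensional components. Corollary 9 recovers the exponent $1/2$, up to $\delta$, for known sums of constant-dimensional functions, each with its own oracle. We know of no published polynomial lower bound on rounds in that setting.

**Queries to individual blocks.** Robust IPMs [CLS19, LSZ19, LPT+25, ZW26] bound the *total* number of block refreshes. With subgradient oracles, [DJL+22] achieve $\widetilde O(\sum_i n_i)$ total queries, and [GLP+24] bound a weighted total for weights chosen in advance. Theorem 2 uses barrier oracles and bounds every block separately.

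**Borrowed ideas.** Pointer chasing is the standard source of round lower bounds [NW93]. Low-degree polynomials give the standard set systems with small intersections [NW94]. Our IPM keeps the known objective exact, as in [TKC14], and uses lazy Hessians, as in [CLS19, LSZ19]. Raising the weights of congested coordinates goes back to [CKM+11, Mad13], and the floor on our weights resembles the fixed-share rule [HW98].

## 2 Overview

This section gives intuition only. The proofs do not depend on it.

### 2.1 Pointer Chasing in a Convex Program

A constant-dimensional cone can store a polynomially large table. We place many points on the boundary of a circular cone and dent it near some of them. A query reveals one dent at most.

We want a program whose optimum requires $T$ successive lookups, each at the address returned by the previous one. Pointers are represented by nonnegative mass on addresses, and a dent forbids mass on a wrong answer.

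Convexity is the obstacle. A mixture of several addresses lies in the interior of the cone, where the dents are not felt. A small amount of stray mass therefore lets further mass escape. If every lookup multiplies the stray mass by $1+\gamma$, then a chain of length $T$ tolerates errors only when $\gamma\lesssim1/T$.

To make $\gamma$ small, we send each address to $P$ out of $P^2$ cones, so that two addresses share few cones. This gives $\gamma\approx1/P$. Taking $P\approx T$ costs $T^3$ blocks in all, which yields only the exponent $1/3$.

### 2.2 Recursive Dilution

Suppose a gadget has loss $\gamma\le1/a$. Chaining $a$ such gadgets raises the loss to about $a\gamma$. To bring it back down, we provide $a$ alternative gadgets at each of the $a$ positions, and let the *input* of the chain choose among them through a polynomial of constant degree.

Mass that enters with a wrong input now meets the correct computation in only $O(1)$ positions. The loss is again $O(\gamma)$. Length has grown by a factor $a$ and size by a factor $a^2$. After $L$ levels we have length $a^L$ and size $a^{2L+O(1)}$.

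### 2.3 Weights That Follow Movement

For the upper bound, a block is queried only after it has moved a constant distance in its local norm. Each movement multiplies the weight of the block, and all weights decay at a common rate. The total weight stays comparable to its floor, so no block can move far.

Each query reveals a small error in the maintained gradient. We treat this error as a debt and repay it in proportion to the block's own movement. This avoids the exponential centrality potential of robust IPMs and its extra logarithmic factors.

## 3 Preliminaries

### 3.1 Notations and Oracle Model

For a nonnegative vector $\omega$, let $|\omega|$ be its total mass. Write $s_+=\max(s,0)$. A *query* to a hidden block is one of the following:

1. A point $x$. The answer says whether $x\in\operatorname{int}K_i$ and, if so, gives $\phi_i$ and its derivatives at $x$.
2. A vector $z$. The answer is $\phi_i^*(z)$ and $\nabla\phi_i^*(z)$.
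3. A vector $z$. The answer is a maximizer of $\langle z,\cdot\rangle$ over $K_i$.

The queries in a round may depend on all earlier rounds. Computation is free.

### 3.2 Self-concordant Barriers

A barrier $\phi$ is $\nu$-self-concordant, with $\nu\ge1$, if $|\nabla^3\phi[h,h,h]|\le2\|h\|_x^3$ and $\|\nabla\phi(x)\|_x^*\le\sqrt\nu$. Here $\|h\|_x^2=\nabla^2\phi(x)[h,h]$, and $\|\cdot\|_x^*$ is the dual norm. The following facts are standard [Nes04, Chapter 4].

**Lemma 3.** *Let $\phi$ be such a barrier on a convex body $Q$, let $x\in\operatorname{int}Q$, and let $s=\|h\|_x$.*

1. *If $s<1$, then $x+h\in\operatorname{int}Q$, the norms at $x$ and $x+h$ agree within a factor $(1-s)^{-1}$, and $\|\nabla\phi(x+h)-\nabla\phi(x)-\nabla^2\phi(x)h\|_x^*\le s^2/(1-s)$.*
2. *If $x+h\in\operatorname{int}Q$, then $\langle\nabla\phi(x+h)-\nabla\phi(x),h\rangle\ge s^2/(1+s)$.*
3. *If $x+h\in Q$, then $\langle\nabla\phi(x),h\rangle\le\nu$.*

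## 4 The Lower Bound

**Parameters.** Put

$$L=\lceil2/\delta\rceil,\qquad r=(2L+7)(C+2)+1,\qquad k=3r+2.$$

In this section, hidden constants depend only on $\delta$ and $C$, and $d$ is sufficiently large. Choose primes $a$ and $P$ with

$$a^{2L+7}\le d<(2a)^{2L+7},\qquad a^3\le P\le2a^3.$$

Let $U=\{0,1\}^h$ be the set of *addresses*, where $N=2^h\in(a^r/2,a^r]$.

**Codes.** Identify the addresses with distinct polynomials $u(\cdot)$ of degree less than $r$ over $\mathbb F_a$, and identify $\{1,\dots,a\}$ with $\mathbb F_a$. Also assign to the elements $x$ of $U$, and separately to those of $U\times U$, distinct polynomials $\hat x$ of degree less than $r$ over $\mathbb F_P$. Distinct polynomials agree at fewer than $r$ points.

For $\omega\in\mathbb R^{U\times U}$, define its *sketch* by

$$\mathrm{Sk}(\omega)_{\alpha,\beta}=\sum_{x:\ \hat x(\alpha)=\beta}\omega(x),\qquad(\alpha,\beta)\in\mathbb F_P^2.$$

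**Lemma 4.** *For $\omega,\omega'\ge0$ and $x\in U\times U$,*

$$\omega(x)\le\omega'(x)+\frac rP\big(|\omega'|-\omega'(x)\big)+\|\mathrm{Sk}(\omega)-\mathrm{Sk}(\omega')\|_1.$$

*Proof.* We have $\omega(x)\le\mathrm{Sk}(\omega)_{\alpha,\hat x(\alpha)}$ for every $\alpha$. Replace $\omega$ by $\omega'$ on the right, paying the difference of the sketches, and average over $\alpha$. Each $x'\ne x$ contributes for fewer than $r$ values of $\alpha$. □

### 4.1 Dented Cones

The unit sphere of $\mathbb R^{k-1}$ has dimension $3r$, and $N\le a^r$. By a volume argument it contains points $e_u$, $u\in U$, such that the closed balls of some radius $\sigma=\Theta(a^{-1/3})$ around them are disjoint.

Fix a smooth function $\chi:\mathbb R^{k-1}\to[0,1]$, supported in the unit ball, with $\chi(0)=1$. For $D\subseteq U$, define

$$g_D(y)=\|y\|_2^2+\eta\sum_{u\in D}\chi\Big(\frac{y-e_u}\sigma\Big).$$

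We take $\eta$ to be a small constant times $\sigma^3$. Then $\eta=\Theta(1/a)$, $\nabla^2g_D\succeq\mathbf I$, and $|\nabla^3g_D[\xi,\xi,\xi]|\le\|\xi\|_2^3$. Let $K_D\subset\mathbb R^k$ be the closure of

$$\{(t,y):\ 0<t<2,\ g_D(y/t)<1\}.$$

This is a convex body, because the perspective $t\,g_D(y/t)$ is convex. Define

$$\phi_D(t,y)=-9\Big[\log\big(t-t\,g_D(y/t)\big)+\log t+\log(2-t)\Big].$$

**Lemma 5.** *The following properties hold for every $D$.*

1. *$\phi_D$ is a $27$-self-concordant barrier for $K_D$, with analytic center $(4/3,0)$.*
2. *$K_D$ contains $0$, and it contains $(1,e_u)$ for $u\notin D$. If $u\in D$, then every $(t,y)\in K_D$ satisfies $\eta t\le2(t-\langle e_u,y\rangle)$.*
3. *Every query has an address $u\in U$, independent of $D$, such that its answer depends on $D$ only through whether $u\in D$.*

*Proof.* For Point 1, write $g=g_D$ and $f=t-t\,g(y/t)$, and fix a direction $(h_t,h_y)$. Put

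$$\tau=\frac{h_t}t,\qquad\tau'=\frac{h_t}{2-t},\qquad\xi=\frac{h_y-\tau y}t.$$

Let $g_2,g_3$ be the second and third derivatives of $g$ at $y/t$ in direction $\xi$. Along the chosen direction, $f''=-tg_2$ and $f'''=-t(g_3-3\tau g_2)$. With $\theta=-f'/f$ and $B=g_2/(1-g)$, the first three derivatives of $\phi_D/9$ are

$$\theta-\tau+\tau',\qquad S:=\theta^2+B+\tau^2+\tau'^2,\qquad2(\theta^3-\tau^3+\tau'^3)+3(\theta-\tau)B+\frac{g_3}{1-g}.$$

The square of the first derivative is at most $3S$. In the third derivative, the first term is at most $2S^{3/2}$ in absolute value, and so is the second. The last term is at most $B^{3/2}\le S^{3/2}$, because $|g_3|\le g_2^{3/2}$ and $0\le g<1$. The third derivative is therefore at most $6S^{3/2}$ in absolute value, and multiplying by $9$ gives the claim. The gradient vanishes at $(4/3,0)$, since $g(y)=\|y\|_2^2$ near the origin.

For Point 2, note that $g_D(e_u)=1$ when $u\notin D$. When $u\in D$, we have $g_D(e_u)=1+\eta$ and $\nabla g_D(e_u)=2e_u$. Convexity then gives $1\ge g_D(y/t)\ge1+\eta+2\langle e_u,y/t-e_u\rangle$, which is the stated inequality.

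For Point 3, let $W_u=\{(t,y):t>0,\ \|y/t-e_u\|_2\le\sigma\}$. These sets are disjoint and relatively closed in $\{t>0\}$. Near a point of $W_u$ we have $\phi_D=\phi_{D\cap\{u\}}$, domains included. Near every other point with $t>0$ we have $\phi_D=\phi_\emptyset$. This settles queries of type 1.

For type 2, let $x_D=\nabla\phi_D^*(z)$, the unique solution of $\nabla\phi_D(x)=z$. If $x_\emptyset$ lies in no $W_u$, then $x_D=x_\emptyset$. Suppose $x_\emptyset\in W_u$. Then $x_{D\cap\{u\}}\in W_u$ as well, since otherwise it would be a second solution of $\nabla\phi_\emptyset(x)=z$. Hence $x_D=x_{D\cap\{u\}}$, and the values of the conjugates also agree.

For type 3, write $z=(z_t,z_y)$. If $z_y=0$, answer $(2,0)$ or $0$ according to the sign of $z_t$. Otherwise let $y_D$ be the unique maximizer of $\langle z_y,\cdot\rangle$ on $\{g_D\le1\}$. Answer $2(1,y_D)$ if $z_t+\langle z_y,y_D\rangle>0$, and $0$ otherwise. Local maximizers are global, so the argument for type 2 applies to $y_D$. □

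### 4.2 Verifying a Table

A *port* is a nonnegative vector $\lambda$ on $U\times U$ that depends linearly on the variables of the program. Mass on $(u,v)$ represents the claim $F(u)=v$, for a given function $F:U\to U$. Define

$$\mathrm{err}_u(\lambda)=\sum_{v\ne F(u)}\lambda(u,v),\qquad\mathrm{oth}_u(\lambda)=\sum_{u'\ne u}\sum_v\lambda(u',v).$$

A *gadget* for $F$ attaches new blocks and equality constraints to a port. Its *residual* $R$ is the $\ell_1$-norm of the violation of these constraints. We use two properties.

- The gadget is *complete* if $R=0$ can be achieved whenever $\lambda$ is zero or a unit mass on some $(u,F(u))$.
- The gadget is *$(\gamma,\Lambda)$-sound* if, for every $\lambda\ge0$, every $u$, and all values of its variables within their blocks,

$$\mathrm{err}_u(\lambda)\le\gamma\,\mathrm{oth}_u(\lambda)+\Lambda R. \tag{2}$$

A *level-0 function* is a table $\pi:U\to U$. Its gadget is as follows. For each bit position $s\le h$ and each $o\in\{0,1\}$, put

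$$D_{s,o}=\{u:\pi(u)_s\ne o\},\qquad\omega_{s,o}(u)=\sum_{v:\ v_s=o}\lambda(u,v).$$

For each $(\alpha,\beta)\in\mathbb F_P^2$, add a hidden block with variable $x_{s,o,\alpha,\beta}\in K_{D_{s,o}}$, and the $k$ constraints

$$x_{s,o,\alpha,\beta}=\sum_{u:\ \hat u(\alpha)=\beta}\omega_{s,o}(u)\,(1,e_u).$$

The constraints do not depend on $\pi$. By Lemma 5, a query to one of these blocks depends on a single entry of $\pi$.

**Lemma 6.** *This gadget is complete and $(O(a^{-2}\log a),1)$-sound. It has $O(a^6\log a)$ constraints.*

*Proof.* There are $2hkP^2$ constraints. If $\lambda$ is a unit mass on $(u,\pi(u))$, each right-hand side is either $0$ or a point $(1,e_u)$ with $u\notin D_{s,o}$. This gives completeness.

For soundness, fix $u$ and $s$, and let $o=1-\pi(u)_s$, so that $u\in D_{s,o}$. For each $\alpha$, let $(t,y)$ be the variable indexed by $(s,o,\alpha,\hat u(\alpha))$. Let $R_\alpha$ be the residual of its constraints, and let $X_\alpha$ be the $\omega_{s,o}$-mass of the other addresses in its sum. Then

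$$t\ge\omega_{s,o}(u)-R_\alpha,\qquad t-\langle e_u,y\rangle\le2X_\alpha+R_\alpha.$$

Point 2 of Lemma 5 gives $\eta\,\omega_{s,o}(u)\le4X_\alpha+3R_\alpha$. Moreover, $\sum_\alpha X_\alpha\le r\,\mathrm{oth}_u(\lambda)$.

Every $v\ne\pi(u)$ differs from $\pi(u)$ in some bit. Summing over $\alpha$ and $s$ therefore yields

$$P\eta\,\mathrm{err}_u(\lambda)\le4rh\,\mathrm{oth}_u(\lambda)+3R.$$

Finally, $P\eta=\Theta(a^2)$ and $h=O(\log a)$. □

### 4.3 Recursive Verification

For $\ell\ge1$, a *level-$\ell$ function* $F$ consists of $a^2$ level-$(\ell-1)$ functions $F_{j,c}$, indexed by $j,c\in\mathbb F_a$. It is evaluated by

$$p_0=u,\qquad p_j=F_{j,u(j)}(p_{j-1})\quad(j=1,\dots,a),\qquad F(u)=p_a. \tag{3}$$

Its gadget has explicit variables $z_j(u,p,p')\in[0,1]$ for $1\le j\le a$ and $u,p,p'\in U$. Define the following vectors on $U\times U$:

$$\mathrm{in}_j(u,p)=\sum_{p'}z_j(u,p,p'),\qquad\mathrm{out}_j(u,p')=\sum_pz_j(u,p,p'),$$

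$$\mathrm{out}_0(u,p)=\mathbf 1[p=u]\sum_v\lambda(u,v),\qquad\mathrm{in}_{a+1}=\lambda.$$

The gadget consists of three parts.

- **(C1)** For $1\le j\le a+1$, the constraints $\mathrm{Sk}(\mathrm{in}_j)=\mathrm{Sk}(\mathrm{out}_{j-1})$.
- **(C2)** For all $j,c\in\mathbb F_a$, the constraint $\sum_{u:\,u(j)=c}\sum_p\mathrm{in}_j(u,p)=\sum_{u:\,u(j)=c}\sum_v\lambda(u,v)$.
- **(C3)** For all $j,c\in\mathbb F_a$, a gadget for $F_{j,c}$ on the port $\lambda_{j,c}(p,p')=\sum_{u:\,u(j)=c}z_j(u,p,p')$.

**Lemma 7.** *For $0\le\ell\le L$, the level-$\ell$ gadget is complete and $(\gamma_\ell,\Lambda_\ell)$-sound, with $\gamma_\ell=O(a^{-2}\log a)$ and $\Lambda_\ell=O(1)$. It has $O(a^{2\ell+6}\log a)$ constraints.*

*Proof.* We use induction on $\ell$, starting from Lemma 6. Parts (C1) and (C2) have $O(a^7)$ constraints, and (C3) has $a^2$ smaller gadgets, which gives the count.

For completeness, set all variables to zero if $\lambda=0$. If $\lambda$ is a unit mass on $(u,F(u))$, let $z_j$ be a unit mass on $(u,p_{j-1},p_j)$, following (3). Then (C1) and (C2) hold, and each port in (C3) is zero or a unit mass on a true claim.

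For soundness, fix $u$ and its trajectory $p_0,\dots,p_a$. Write

$$m_u=\sum_v\lambda(u,v),\qquad\zeta=\mathrm{oth}_u(\lambda),\qquad\zeta_j=\sum_{\substack{u'\ne u\\u'(j)=u(j)}}\sum_v\lambda(u',v).$$

Distinct polynomials agree at fewer than $r$ points, so

$$\sum_{j=1}^a\zeta_j\le r\zeta. \tag{4}$$

Let $R_j$ be the residual of all parts with index $j$, so that $\sum_jR_j=R$. We track the mass missing from the true trajectory:

$$I_j=\big(m_u-\mathrm{in}_j(u,p_{j-1})\big)_+,\qquad O_j=\big(m_u-\mathrm{out}_j(u,p_j)\big)_+.$$

Thus $O_0=0$ and $I_{a+1}=\mathrm{err}_u(\lambda)$.

**Loss between positions.** Summing (C2) over $c$ gives $|\mathrm{in}_j|\le m_u+\zeta+R_j$, and this is trivially true for $j=a+1$. Hence $|\mathrm{in}_j|-\mathrm{in}_j(u,p_{j-1})\le\zeta+I_j+R_j$. Applying Lemma 4 to (C1) at $x=(u,p_{j-1})$, we obtain

$$I_j\le O_{j-1}+\frac rP(\zeta+I_j)+2R_j. \tag{5}$$

**Loss within a position.** Let $\lambda'=\lambda_{j,u(j)}$. By (C2), $|\lambda'|\le m_u+\zeta_j+R_j$. The mass of $\lambda'$ with first coordinate $p_{j-1}$ is at least $\mathrm{in}_j(u,p_{j-1})\ge m_u-I_j$. Therefore

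$$\mathrm{oth}_{p_{j-1}}(\lambda')\le\zeta_j+I_j+R_j.$$

We also have

$$\mathrm{out}_j(u,p_j)\ge z_j(u,p_{j-1},p_j)\ge\mathrm{in}_j(u,p_{j-1})-\mathrm{err}_{p_{j-1}}(\lambda').$$

Soundness of the smaller gadget now gives

$$O_j\le(1+\gamma_{\ell-1})I_j+\gamma_{\ell-1}\zeta_j+(1+\Lambda_{\ell-1})R_j. \tag{6}$$

**Accumulation.** Both $r/P$ and $\gamma_{\ell-1}$ are at most $1/a$. Also, $(1-1/a)^{-(a+1)}(1+1/a)^a\le10$ for $a\ge11$. Alternating (5) and (6), and using (4), we get

$$\mathrm{err}_u(\lambda)\le10\Big(\frac{(a+1)r}P+r\gamma_{\ell-1}\Big)\zeta+10(3+\Lambda_{\ell-1})R.$$

Since $P\ge a^3$, and $r$ and $L$ are constants, the stated bounds follow. □

### 4.4 Counting Rounds

**Theorem 8** (Restated Main Theorem)**.** *Fix $\delta\in(0,1/2)$ and an integer $C\ge1$. There are constants $k=O(C/\delta)$ and $\Lambda$ such that, for all large $d$, there is a distribution over instances of (1) with the following properties.*

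1. *The data $\mathbf A,b,c$ are fixed, with entries in $[-1,1]$. There are at most $d$ constraints and $d^{O(C)}$ explicit blocks $[0,1]$. There are at most $d$ hidden blocks, each of the form $K_D\subset\mathbb R^k$ with barrier $\phi_D$.*
2. *$\mathrm{OPT}\in\{0,1\}$, and every $x\in K$ satisfies $c^\top x+\Lambda\|\mathbf A^\top x-b\|_1\ge\mathrm{OPT}$.*
3. *Every randomized algorithm with at most $d^C$ queries per round and fewer than $d^{1/2-\delta}$ rounds outputs $\mathrm{OPT}$ with probability at most $1/2+1/d$.*

*Proof.* Let $F$ be a level-$L$ function whose $a^{2L}$ tables are independent and uniformly random. Fix $u_0\in U$. Introduce variables $\lambda(u_0,v)\in[0,1]$ with the constraint $\sum_v\lambda(u_0,v)=1$, and set $\lambda(u,\cdot)=0$ for $u\ne u_0$. Attach the gadget for $F$ to this port. The objective is $\sum_vv_1\lambda(u_0,v)$, where $v_1$ is the first bit of $v$.

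**Size.** By Lemma 7 there are $O(a^{2L+6}\log a)\le d$ constraints, and there are fewer hidden blocks than constraints. There are at most $dN^3=d^{O(C)}$ explicit variables. Every coefficient is $0$, $\pm1$, or a coordinate of some $\pm e_u$.

**Value.** Completeness gives a feasible point of value $F(u_0)_1$. The objective is always nonnegative. If $F(u_0)_1=1$, it is at least $|\lambda|-\mathrm{err}_{u_0}(\lambda)$. Since $\mathrm{oth}_{u_0}(\lambda)=0$, inequality (2) proves Point 2 with $\Lambda=\max(1,\Lambda_L)$ and $\mathrm{OPT}=F(u_0)_1$.

**Rounds.** Unfolding (3), the evaluation of $F(u_0)$ makes $T=a^L$ lookups. They use distinct tables, one for each sequence of positions $(j_L,\dots,j_1)$. Let $q_0=u_0$, and let $q_i$ be the result of the $i$-th lookup. That lookup reads address $q_{i-1}$ in a table determined by $q_0,\dots,q_{i-1}$, and $q_T=F(u_0)$.

We may therefore generate the instance as follows. Draw uniform tables $\pi^{(0)}$ and independent uniform addresses $q_1,\dots,q_T$. Obtain $\pi^{(j)}$ from $\pi^{(j-1)}$ by overwriting the entry read by the $j$-th lookup with $q_j$. The tables $\pi^{(T)}$ are again uniform.

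Fix the coins of an algorithm with at most $T-1$ rounds. Consider a *simulated* run in which round $j$ is answered according to $\pi^{(j)}$. Its queries in round $j$ depend only on $\pi^{(0)}$ and $q_1,\dots,q_{j-1}$, and its output is independent of $q_T$. The simulated run thus succeeds with probability at most $1/2$.

By Point 3 of Lemma 5, the real run on $\pi^{(T)}$ agrees with the simulated run unless, for some $j$, a simulated query in round $j$ has its address in $\{q_j,\dots,q_{T-1}\}$. These addresses are uniform and independent of that query. The probability of disagreement is therefore at most $T^2d^C/N$. This is at most $1/d$, because $T^2\le d$ and $N\ge a^r/2\ge d^{C+2}$.

Finally, $L/(2L+7)>1/2-7\delta/8$, so $T>2^{-L}d^{L/(2L+7)}\ge d^{1/2-\delta}$ for large $d$. □

By Point 2, the same lower bound applies to finding $x\in K$ with $c^\top x\le\mathrm{OPT}+1/4$ and $\|\mathbf A^\top x-b\|_1\le1/(4\Lambda)$. It also applies to the dual problem.

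**Corollary 9** (ERM)**.** *Let $f_i$ be the support function of $K_i$ in the instances of Theorem 8, accessed by values and subgradients. With $d^C$ queries per round, minimizing*

$$\sum_if_i(\mathbf A_iy-c_i)-b^\top y$$

*to accuracy $1/4$ with probability $2/3$ needs at least $d^{1/2-\delta}-1$ rounds. The losses $f_i$ have constant dimension and constant Lipschitz constant, and some minimizer has $\|y\|_\infty\le\Lambda$.*

*Proof.* By Point 2 and the minimax theorem, the minimum is $-\mathrm{OPT}$, and it is attained with $\|y\|_\infty\le\Lambda$. A query of type 3 gives the value and a subgradient of $f_i$. One further round evaluates the objective at the output, which reveals $\mathrm{OPT}$. □

## 5 Load-balanced IPM

We now prove Theorem 2. In this section $x=(x_1,\dots,x_M)$ ranges over the hidden blocks only, and $K$ denotes their product.

**State.** The algorithm maintains a path parameter $\rho$. For each block it maintains:

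- a point $x_i$, a weight $w_i$, and an estimate $g_i$ of $\nabla\phi_i(x_i)$;
- an *anchor* $\overline x_i$, the point of the latest query;
- the length $v_i$ of the latest step, and the total length $\ell_i$ of the steps since the latest query.

Write $\mathbf H_i=\nabla^2\phi_i(\overline x_i)$, and let $\|\cdot\|_i$ and $\|\cdot\|_i^*$ be the local norms at the anchor. The *debt* of block $i$ is

$$\mu_i=g_i-\nabla\phi_i(\overline x_i)-\mathbf H_i(x_i-\overline x_i).$$

It can be computed without a new query.

**Algorithm 1: Load-balanced Path Following**

Set $\beta=1/(3400\sqrt V)$ and $\rho=1000\,\Omega$. Let $x=\overline x$ be the analytic center, and query every block there. Choose $s\in\partial G(x)$, and set $w_i=\rho$, $g_i=-s_i/\rho$, and $v_i=\ell_i=0$. While $32V\rho>\varepsilon$, do the following.

1. *Reweight.* Set $\rho^+=e^{-\beta/4}\rho$ and
$$w_i^+=\max\Big\{w_i\exp\Big(\frac{v_i}{100\sqrt{\nu_i}}-\beta\Big),\ \rho^+\Big\}.$$
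2. *Repay.* Let $u_i$ be the nonpositive multiple of $\mu_i$ with $\|u_i\|_i^*=\min\{\|\mu_i\|_i^*,\ v_i/10\}$.
3. *Move.* Compute
$$x^+=\operatorname{argmin}_y\ G(y)+\sum_iw_i^+\Big[\langle g_i+u_i,\,y_i-x_i\rangle+\tfrac12\|y_i-x_i\|_i^2\Big].$$
With $\Delta=x^+-x$, set $g_i^+=g_i+u_i+\mathbf H_i\Delta_i$, $v_i^+=\|\Delta_i\|_i$, and $\ell_i^+=\ell_i+v_i^+$. Replace the variables by their new values.
4. *Refresh.* In one round, query each block with $\ell_i\ge1/100$ at $x_i$. For these blocks set $\overline x_i=x_i$ and $\ell_i=0$.

### 5.1 Stability of Variables

Put $W=\sum_i\nu_iw_i$, $\overline W=8V\rho$, and $E=(\sum_iw_iv_i^2)^{1/2}$.

**Lemma 10.** *The following properties hold initially and after every iteration.*

1. $-(w_ig_i)_i\in\partial G(x)$.
2. $w_i\ge\rho$ *for all $i$, and* $W\le\overline W$.
3. $E\le12\beta\sqrt{\overline W}$*, and consequently* $v_i\le1/100$.
4. $\ell_i<1/100$ *and* $(\|\mu_i\|_i^*-v_i/10)_+\le(10^{-3}-\ell_i/10)_+$.

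*Proof.* The Dikin ellipsoid of each block lies in $K_i$, so the initial subgradient satisfies $\|s_i\|_i^*\le\Omega$. Hence $\|\mu_i\|_i^*\le10^{-3}$ initially, and all four properties hold.

Suppose they hold before an iteration. Property 1 is preserved, since it is the optimality condition of Step 3. Properties 3 and 4 give $\|\mu_i\|_i^*\le2\cdot10^{-3}$ and $\|x_i-\overline x_i\|_i\le1/100$. Therefore $\|g_i\|_i^*\le2\sqrt{\nu_i}$.

**Weights.** Since $w_i\ge\rho$, we have

$$w_i^+\le e^{-\beta}w_i\Big(1+\frac{v_i}{50\sqrt{\nu_i}}\Big)+\beta\rho.$$

By Cauchy–Schwarz, $\sum_i\sqrt{\nu_i}\,w_iv_i\le\sqrt W\,E\le12\beta\overline W$. It follows that

$$W^+\le e^{-\beta}(1+\beta/4)\overline W+\beta\overline W/8\le e^{-\beta/4}\overline W=\overline W^+.$$

This proves Property 2. The update also gives

$$w_i^+\le2w_i,\qquad\Big|1-\frac{w_i}{w_i^+}\Big|\le2\beta+\frac{v_i}{100\sqrt{\nu_i}}.$$

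**Movement.** Monotonicity of $\partial G$ gives $\sum_i\langle w_i^+g_i^+-w_ig_i,\Delta_i\rangle\le0$. Substituting the formula for $g_i^+$, we obtain

$$\sum_iw_i^+\|\Delta_i\|_i^2\le\sum_iw_i^+\|\Delta_i\|_i\,\Big\|u_i+\Big(1-\frac{w_i}{w_i^+}\Big)g_i\Big\|_i^*.$$

The last norm is at most $0.12\,v_i+4\beta\sqrt{\nu_i}$. By Cauchy–Schwarz,

$$E^+\le\sqrt2\,\big(0.12\,E+4\beta\sqrt W\big)\le8\beta\sqrt{\overline W}\le12\beta\sqrt{\overline W^+}.$$

Thus $v_i^+\le E^+/\sqrt{\rho^+}\le34\beta\sqrt V=1/100$, which proves Property 3. In particular, $\ell_i^+<1/50$, so $x_i^+\in\operatorname{int}K_i$.

**Debt.** Before the refresh, $\mu_i^+=\mu_i+u_i$ has norm $(\|\mu_i\|_i^*-v_i/10)_+$. Therefore

$$\big(\|\mu_i^+\|_i^*-v_i^+/10\big)_+\le\big(10^{-3}-\ell_i^+/10\big)_+.$$

This is Property 4 for a block that is not refreshed.

For a refreshed block the right-hand side is zero, so $\|\mu_i^+\|_i^*\le v_i^+/10\le10^{-3}$. The anchor moves by less than $1/50$. By Point 1 of Lemma 3, the new debt, measured in the new norm, is at most

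$$\frac{v_i^+/10+5\cdot10^{-4}}{0.98}\le\frac{v_i^+}{10}+10^{-3}.$$

This is Property 4 with $\ell_i=0$. □

### 5.2 Path Following Analysis

**Theorem 11** (Theorem 2, restated)**.** *Let $K_i$ have $\nu_i$-self-concordant barriers with known analytic centers, and let $V=\sum_i\nu_i$. Let $G$ be a known finite convex function with $\max_KG-\min_KG\le\Omega$, and let $0<\varepsilon\le\Omega/2$. Algorithm 1 returns $x\in K$ with $G(x)\le\min_KG+\varepsilon$. It uses $O(\sqrt V\log(V\Omega/\varepsilon))$ rounds and at most one query per block in each round. Block $i$ receives $O(\sqrt{\nu_i}\log(V\Omega/\varepsilon))$ queries in total. The hidden constants are absolute.*

*Proof.* The loop runs $J$ times, where $\beta J=O(\log(V\Omega/\varepsilon))$. This bounds the number of rounds.

**Accuracy.** We use a midpoint argument, as in [ZW26, Lemma 50]. Let $x^*$ minimize $G$ on $K$, and put $h_i=(x_i^*-x_i)/2$. Points 2 and 3 of Lemma 3, the latter applied at $x_i+h_i$, give

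$$\langle\nabla\phi_i(x_i),h_i\rangle\le\nu_i+1-\|h_i\|_{x_i}.$$

Lemma 10 and Point 1 of Lemma 3 give $\|g_i-\nabla\phi_i(x_i)\|_{x_i}^*\le1$. Hence $\langle g_i,h_i\rangle\le2\nu_i$, and

$$G(x)-G(x^*)\le\sum_iw_i\langle g_i,2h_i\rangle\le4W\le32V\rho\le\varepsilon.$$

**Queries to one block.** Let $S_i$ be the sum of all step lengths of block $i$ except the last, and let $\rho_0=1000\,\Omega$. Step 1 and Property 2 imply that the final weight satisfies

$$\rho_0\exp\Big(\frac{S_i}{100\sqrt{\nu_i}}-\beta J\Big)\le w_i\le8V\rho_0.$$

So $S_i\le100\sqrt{\nu_i}\,(\log(8V)+\beta J)$. The block is queried at most $2+100S_i$ times. □

**Corollary 12.** *The instances of Theorem 8 can be solved to any fixed inverse-polynomial accuracy in $O(\sqrt d\log d)$ rounds, with $O(\log d)$ queries to each hidden block.*

*Proof.* Let $G$ be the minimum of $c^\top x+2\Lambda\|\mathbf A^\top x-b\|_1$ over the explicit variables. It is a known finite convex function of the hidden variables, with $\Omega=\mathrm{poly}(d)$. We have $V\le27d$, and the analytic centers are known by Lemma 5.

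By Point 2 of Theorem 8, an $\varepsilon$-minimizer of $G$ extends to a point of the full product with $c^\top x\le\mathrm{OPT}+\varepsilon$ and $\|\mathbf A^\top x-b\|_1\le\varepsilon/\Lambda$. Now apply Theorem 11. □
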